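\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=2.8cm]{geometry}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}{Proposition}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Assumption}{Assumption}[section]
\newtheorem{Remark}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator*{\essinf}{ess\,inf}
\def\P{\mathbb{P}}\def\Q{\mathbb{Q}}\def\E{\mathbb{E}}
\def\R{\mathbb{R}}\def\G{\mathbb{G}}\def\1{\mathbf{1}}
\def\Ac{\mathcal{A}}\def\Gc{\mathcal{G}}\def\Mc{\mathcal{M}}
\def\Sc{\mathcal{S}}\def\Ec{\mathcal{E}}

\begin{document}

\title{Exponential utility maximization with a default: solvability of the BSDE and characterization of the value function by its solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
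\maketitle

\begin{abstract}
We consider the exponential utility maximization problem of Lim and Quenez, with one stock of positive volatility, one default time, a nonnegative claim and no portfolio constraint. The coefficients may be unbounded, provided that the market price of risk defines a martingale measure. Lim and Quenez proved that the value function $J$ is the maximal \emph{subsolution} of a backward stochastic differential equation (BSDE). Under the same assumptions, we determine when subsolutions can be replaced by bounded nonnegative \emph{solutions}. A solution exists if and only if $J_{T^-}>0$, which is equivalent to an entropy condition on the market and the claim near maturity. In that case the subsolutions are exactly the \emph{limits of solutions}, and the initial values of the solutions fill the interval $[0,J_0]$. We also compute the increasing process of $J$. It is the sum of three terms carried by $\{J_-=0\}$, one of which is a \emph{local time}, and a maximal solution exists if and only if all three vanish. For bounded claims they vanish if Novikov's condition holds with a constant larger than $1/2$. With the constant $1/2$ there may be no solution at all.
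\end{abstract}

\noindent\textbf{Keywords:} exponential utility, default time, dynamic programming, BSDE, subsolution, local time.

\noindent\textbf{MSC Classification (2020):} 49L20, 60H10, 91G10, 93E20.

\section{Introduction}

This paper is concerned with an investor who holds a claim $\xi\ge0$ with maturity $T$, and who trades a stock driven by a Brownian motion and by a default time. The utility is exponential with risk aversion $\gamma>0$. If $X^\pi$ is the gain of a strategy $\pi$, the dynamic value function is
\[
J_t=\essinf_{\pi}\E\big[\exp\big(-\gamma(X^\pi_T-X^\pi_t+\xi)\big)\,\big|\,\Gc_t\big].
\]
It gives the maximal expected utility and the indifference price of the claim. Dynamic programming associates with it a BSDE, equation (\ref{bsde}) below. We ask when this BSDE has solutions, and whether its solutions determine $J$.

Two lines of work bear on these questions.
\begin{itemize}
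\item The \emph{dual approach} starts from an equivalent martingale measure with finite entropy. For locally bounded prices it yields an optimal strategy; see Delbaen \emph{et al.} \cite{six} and Kabanov and Stricker \cite{KS}. Mania and Schweizer \cite{MS} and Frei and Schweizer \cite{FS} use duality to obtain backward equations in semimartingale models. Acciaio \cite{Acc} studies optimal martingale measures which are only absolutely continuous.
\item The \emph{direct approach} solves the BSDE first and then applies a verification argument. For bounded data, this is done by Hu \emph{et al.} \cite{HIM} in a Brownian filtration, by Morlais \cite{Mor1,Mor2} with Poisson jumps, and by Ankirchner \emph{et al.} \cite{ABE} and Kharroubi and Lim \cite{KL} with defaults. Unbounded data are treated under exponential moment conditions by El Karoui \emph{et al.} \cite{EMN} and Hu \emph{et al.} \cite{HLT}. In the opposite direction, Nutz \cite{Nutz} shows for power utility that the value function solves the Bellman equation when an optimal strategy exists.
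\end{itemize}

Lim and Quenez \cite{LQ} assume neither finite entropy, nor exponential moments, nor the existence of an optimal strategy. Their main result \cite[Theorem 4.1]{LQ} is that $J$ is the \emph{maximal subsolution} of the BSDE: it satisfies the equation up to a nondecreasing process $K$, which is left undetermined. They obtain $K=0$ for bounded data \cite[Theorem 6.2]{LQ}. One-sided characterizations of this kind are developed for convex drivers by Drapeau \emph{et al.} \cite{DHK}. For superquadratic drivers, Delbaen \emph{et al.} \cite{DHB} show that true solutions may fail to exist or to be unique.

Here we keep the model and the standing assumptions of \cite{LQ}, with one stock, one default and no constraint. Solutions are bounded and nonnegative, as in that paper. We prove the following.
\begin{enumerate}[(1)]
\item The BSDE has a solution \emph{if and only if} $J_{T^-}>0$ a.s. This is equivalent to an entropy condition which involves only the market near $T$ and the claim (Theorem \ref{existence}).
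\item As soon as one solution exists, the subsolutions are \emph{exactly the limits of solutions}. Moreover $J_0$ is the largest initial value of a solution, and $J$ is the upper envelope of the solutions on $\{J_->0\}$ (Theorem \ref{main}). Thus the solutions determine $J$ even when $J$ is not one of them.
\item The process $K$ is given by an explicit formula in terms of the behavior of $J$ at zero (Theorem \ref{formula}). A maximal solution exists if and only if $K=0$, and it is then $J$ (Theorem \ref{maximal}). Each of the three terms of the formula can be the only nonzero one.
\item Let $\alpha$ be the market price of risk. If $\xi$ is bounded and $\E\exp(c\int_0^T\alpha_t^2dt)<\infty$ for some $c>1/2$, then $K=0$. For $c=1/2$ the BSDE may have no solution (Theorem \ref{novikov}).
\end{enumerate}

When there is an equivalent martingale measure with finite entropy which integrates $\xi$, the identity $K=0$ is what the dual approach leads one to expect. The interest of (1) and (3) lies in the remaining markets, where $J$ may reach zero and leave it again.

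The proofs rest on two ideas. To locate $K$, we compare a nearly optimal strategy with half of itself. To construct solutions, we remove the increasing process of a subsolution and make up for it with strategies that lose a prescribed amount with certainty. Such strategies are classical; see Dudley \cite{Dud} and Harrison and Pliska \cite{HP}. That a utility BSDE can have a continuum of solutions was shown by Frei \emph{et al.} \cite{FMW} for power utility.

The paper proceeds as follows. Section 2 presents the model and the results of \cite{LQ} that we use. In Section 3 we compute $K$. Section 4 contains the construction of solutions, and Section 5 the main theorems. Section 6 treats integrability conditions on the coefficients, and Section 7 gives markets without a maximal solution. In Section 8 we turn to the indifference price.

\section{The market model}

Let $(\Omega,\Gc,\P)$ carry a Brownian motion $W$ and a default indicator $N_t=\1_{\tau\le t}$. They generate a complete right-continuous filtration $\G=(\Gc_t)_{t\le T}$, with $\Gc_0$ trivial. As in \cite{LQ}, $W$ is a $\G$-Brownian motion, $M=N-\int_0^\cdot\lambda_sds$ is a martingale for some predictable $\lambda\ge0$, and $(W,M)$ has the martingale representation property. In particular $\tau$ is totally inaccessible. The interest rate is zero and the stock satisfies
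\[
dS_t=S_{t^-}(\mu_tdt+\sigma_tdW_t+\beta_tdN_t).
\]
The following assumption holds throughout.

\begin{Assumption}\label{standing}\hfill
\begin{enumerate}[(i)]
\item The processes $\mu,\sigma,\beta$ are predictable, $\sigma>0$ and $\beta_\tau>-1$. With $\alpha=(\mu+\lambda\beta)/\sigma$, we have $\int_0^T(\sigma_t^2+\lambda_t\beta_t^2+\alpha_t^2)dt<\infty$ a.s.
\item The stochastic exponential $D=\Ec(-\int\alpha\,dW)$ satisfies $\E[D_T]=1$.
\item The claim $\xi$ is $\Gc_T$-measurable with values in $[0,\infty)$.
\end{enumerate}
\end{Assumption}

We write $d\Q^0=D_T\,d\P$ and $\zeta=e^{-\gamma\xi}\in(0,1]$. A \emph{strategy} is a predictable process $\pi$ with $\int_0^T\pi_t^2(\sigma_t^2+\lambda_t\beta_t^2)dt<\infty$ a.s. Its wealth
\[
X^\pi_t=\int_0^t\pi_s\sigma_s(dW_s+\alpha_sds)+\int_0^t\pi_s\beta_sdM_s
\]
is a $\Q^0$-local martingale. A strategy is \emph{admissible} if, for each $s$, the variable $\inf_{t\ge s}(X^\pi_t-X^\pi_s)$ is bounded from below by a constant. The admissible strategies form a convex cone $\Ac$, and $\Ac_t$ is the set of those which vanish on $[0,t]$.

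We denote by $\Ac_{loc}$ the set of strategies whose wealth is locally bounded from below. It contains every strategy for which $\pi\beta$ is bounded from below. Each $\pi\in\Ac_{loc}$ is locally in $\Ac$: once the wealth is bounded from below, stop it also when it first exceeds $n$.

The value function is
\[
J_t=\essinf_{\pi\in\Ac_t}\E\big[e^{-\gamma X^\pi_T}\zeta\,\big|\,\Gc_t\big].
\]
We use the following results of \cite[Lemmas 4.4 and 4.5, Propositions 4.1--4.3]{LQ}.

\begin{Proposition}[Lim and Quenez]\label{dpp}
For each $t$, the essential infimum is the nonincreasing limit along a sequence in $\Ac_t$, so that $\E[J_t]=\inf_{\pi\in\Ac_t}\E[e^{-\gamma X_T^\pi}\zeta]$. The process $J$ has a c\`adl\`ag version with values in $[0,1]$. It is the largest adapted process $Y$ such that $Y_T=\zeta$ and $e^{-\gamma X^\pi}Y$ is a submartingale for every $\pi\in\Ac$.
\end{Proposition}

\begin{Remark}\label{classD}
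By localization, $e^{-\gamma X^\pi}J$ is also a submartingale when $\pi\in\Ac_{loc}$ and $e^{-\gamma X^\pi}$ is of class (D).
\end{Remark}

For $p\in\R$, set
\[
f^p(t,y,z,u)=\frac{\gamma^2}2p^2\sigma_t^2y-\gamma p(\mu_ty+\sigma_tz)-\lambda_t(1-e^{-\gamma p\beta_t})(y+u),
\qquad f=\inf_{p\in\R}f^p .
\]
The driver $f$ takes values in $[-\infty,0]$ and is positively homogeneous in $(y,z,u)$. The BSDE of \cite{LQ} is
\begin{equation}\label{bsde}
-dY_t=f(t,Y_{t^-},Z_t,U_t)dt-Z_tdW_t-U_tdM_t,\qquad Y_T=\zeta .
\end{equation}

Let $\Sc^{+,\infty}$ be the set of nonnegative bounded c\`adl\`ag adapted processes. A submartingale $Y\in\Sc^{+,\infty}$ has a Doob--Meyer decomposition
\[
dY_t=Z^Y_tdW_t+U^Y_tdM_t+dA^Y_t ,
\]
in which all three terms are square integrable.

\begin{Definition}\label{defsol}
A submartingale $Y\in\Sc^{+,\infty}$ on $[a,b]$ is a \emph{subsolution on $[a,b]$} if
\[
dK^Y_t:=dA^Y_t+f(t,Y_{t^-},Z^Y_t,U^Y_t)\,dt
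\]
is a nonnegative measure on $(a,b]$. It is a \emph{solution on $[a,b]$} if this measure is zero. A (sub)solution \emph{of (\ref{bsde})} is a (sub)solution on $[0,T]$ with $Y_T=\zeta$. It is \emph{maximal} if it dominates all the others.
\end{Definition}

Since $f\le0$, a bounded process which satisfies these dynamics is automatically a submartingale. So this is the notion of \cite{LQ}, with the increasing process normalized to be predictable. Solutions can be concatenated in time and pasted along events of $\Gc_a$. For a fixed $t$ we have $\P(\tau=t)=0$, hence
\begin{equation}\label{fixedjump}
\Delta Y_t=\Delta K^Y_t\quad\text{a.s.}
\end{equation}

The next lemma is essentially contained in \cite{LQ}. It is proved in the Appendix.

\begin{Lemma}\label{ito}
Let $Y\in\Sc^{+,\infty}$ be a submartingale. For $\pi\in\Ac_{loc}$,
\begin{multline}\label{product}
d(e^{-\gamma X^\pi}Y)=e^{-\gamma X^\pi_-}\Big\{dA^Y+f^{\pi}(t,Y_-,Z^Y,U^Y)dt+(Z^Y-\gamma\pi\sigma Y_-)dW\\
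+\big(e^{-\gamma\pi\beta}(Y_-+U^Y)-Y_-\big)dM\Big\}.
\end{multline}
Moreover, $Y$ is a subsolution on an interval if and only if $e^{-\gamma X^\pi}Y$ is a submartingale on that interval for every $\pi\in\Ac$.
\end{Lemma}

Together with Proposition \ref{dpp}, this gives the theorem of Lim and Quenez that $J$ is the maximal subsolution of (\ref{bsde}). We write $Z,U,A,K$ for $Z^J,U^J,A^J,K^J$, with $A_0=K_0=0$.

\section{The increasing process of the value function}

Along a nearly optimal strategy, $\E\int e^{-\gamma X_-}dK$ is small. This says nothing about $K$ if the wealth $X$ is large. The following lemma uses the strategy of half the size to control the wealth. For $\delta>0$, put $K^\delta=\int_0^\cdot\1_{\{J_{t^-}\ge\delta\}}dK_t$.

\begin{Lemma}\label{half}
Let $s<T$ and $F\in\Gc_s$. Let $\theta$ be a predictable stopping time with values in $(0,T]$ such that $\theta>s$ on $F$. Then
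\[
\P\big(F\cap\{K^\delta_\theta>K^\delta_s\}\big)\le\frac4\delta\,\E\big[\1_F(A_{\theta^-}-A_s)\big].
\]
\end{Lemma}

\begin{proof}
Fix $\varepsilon>0$. Choose $\pi\in\Ac_s$ whose wealth $X$ satisfies $\E[e^{-\gamma X_T}\zeta]\le\E[J_s]+\varepsilon$. The process $e^{-\gamma X}J$ is a bounded submartingale. Hence, for every stopping time $\rho$ with values in $[s,T]$,
\begin{equation}\label{eps}
\E\big[\1_F(e^{-\gamma X_\rho}J_\rho-J_s)\big]\le\varepsilon,
\qquad
\E\int_{(s,T]}e^{-\gamma X_{t^-}}dK_t\le\varepsilon .
\end{equation}
The second inequality follows from (\ref{product}) and $f^\pi\ge f$. Consider
\[
V=(1-e^{-\gamma X/2})^2J=J-2e^{-\gamma X/2}J+e^{-\gamma X}J .
\]
Since $\pi/2\in\Ac_s$, we have $\E[\1_Fe^{-\gamma X_\rho/2}J_\rho]\ge\E[\1_FJ_s]$. Therefore
\[
\E[\1_FV_\rho]\le\E[\1_F(J_\rho-J_s)]+\varepsilon=\E[\1_F(A_\rho-A_s)]+\varepsilon .
\]
Let $(\theta_n)$ announce $\theta$, and take $\rho=\inf\{t\ge s:V_t>\delta/4\}\wedge(\theta_n\vee s)$. Letting $n\to\infty$, we find that the event $F'=F\cap\{\sup_{s\le t<\theta}V_t>\delta/4\}$ satisfies
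\[
\P(F')\le\frac4\delta\Big(\E[\1_F(A_{\theta^-}-A_s)]+\varepsilon\Big).
\]
On $F\setminus F'$, if $t\in(s,\theta]$ and $J_{t^-}\ge\delta$, then $|1-e^{-\gamma X_{t^-}/2}|\le1/2$, so $e^{-\gamma X_{t^-}}\ge1/4$. By (\ref{eps}), $\E[\1_{F\setminus F'}(K^\delta_\theta-K^\delta_s)]\le4\varepsilon$. Thus
\[
\P\big(F\cap\{K^\delta_\theta-K^\delta_s>\sqrt\varepsilon\}\big)\le\P(F')+4\sqrt\varepsilon ,
\]
and it remains to let $\varepsilon\to0$.
\end{proof}

For a nonnegative semimartingale $Y$ with local time $L(Y)$ at $0$, the Meyer--Tanaka formula for $Y^+=Y$ (see \cite[Chapter IV.7]{Pro}) reads
\begin{equation}\label{tanaka}
\int_0^t\1_{\{Y_{s^-}=0\}}dY_s=\frac12L_t(Y)+\sum_{0<s\le t}\1_{\{Y_{s^-}=0\}}Y_s .
\end{equation}

\begin{Theorem}[The increasing process]\label{formula}
We have $\int_0^TJ_{t^-}dK_t=0$ a.s., and
\begin{equation}\label{K}
K_t=\sum_{0<s\le t,\ s\ne\tau}\1_{\{J_{s^-}=0\}}J_s\;+\;\frac12L_t(J)\;+\;\int_0^t\1_{\{J_{s^-}=0,\ \beta_s=0\}}\lambda_sU_s\,ds .
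\end{equation}
Each of the three terms is nondecreasing.
\end{Theorem}

\begin{proof}
Fix $\delta>0$.

\medskip\noindent\textbf{Step 1:} \emph{$K^\delta$ is a finite sum of jumps.}
Let $n_k$ be the number of intervals $(iT2^{-k},(i+1)T2^{-k}]$ charged by $dK^\delta$. Apply Lemma \ref{half} to each interval, with $F=\Omega$, and sum. This gives $\E[n_k]\le4\E[A_T]/\delta$. The sequence $(n_k)$ is nondecreasing, so it is a.s. bounded. Hence the measure $dK^\delta$ has finite support.

\medskip\noindent\textbf{Step 2:} \emph{$K^\delta=0$.}
Let $\theta=\inf\{t:K^\delta_t>0\}\wedge T$. By Step 1, $\theta>0$, and the stochastic interval $[\theta,T]$ is the predictable set $\{K^\delta>0\}\cup(\Omega\times\{T\})$. So $\theta$ is predictable, and the event $E=\{K^\delta_T>0\}=\{K^\delta_\theta>0\}$ belongs to $\Gc_{\theta^-}$. For rational $s<T$, Lemma \ref{half} gives
\[
\P(E\,|\,\Gc_s)\le\frac4\delta\big(\E[A_{\theta^-}|\,\Gc_s]-A_s\big)\quad\text{a.s. on }\{s<\theta\}.
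\]
Let $s\uparrow\theta$. By the predictable stopping theorem, the left side tends to $\P(E|\Gc_{\theta^-})=\1_E$. The bracket on the right tends to $\E[A_{\theta^-}|\Gc_{\theta^-}]-A_{\theta^-}=0$. So $\P(E)=0$. Since $\delta$ is arbitrary, $dK$ is carried by $\{J_-=0\}$.

\medskip\noindent\textbf{Step 3:} \emph{Computation on $\{J_-=0\}$.}
By (\ref{tanaka}), $\int\1_{\{J_-=0\}}dJ$ has finite variation, so $Z=0$ a.e. on $\{J_-=0\}$. On $\{\tau\le T\}$ we have $J_{\tau^-}+U_\tau=J_\tau\ge0$, so $\lambda U\ge0$ a.e. on $\{J_-=0\}$. Cancelling the jump at $\tau$ on both sides of (\ref{tanaka}) gives
\[
\int_0^t\1_{\{J_{s^-}=0\}}dA_s=\sum_{0<s\le t,\ s\ne\tau}\1_{\{J_{s^-}=0\}}J_s+\frac12L_t(J)+\int_0^t\1_{\{J_{s^-}=0\}}\lambda_sU_sds .
\]
Finally, $f(t,0,0,u)=-\lambda_tu\1_{\{\beta_t\ne0\}}$ when $\lambda_tu\ge0$. Since $dK=dA+f\,dt$, we obtain (\ref{K}).
\end{proof}

\section{Construction of solutions below a subsolution}

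\subsection{Removal of the increasing process}

Let $Y$ be a subsolution of (\ref{bsde}) and let $a<T$. For $t\in[a,T]$, define
\[
Y^{[a]}_t=Y_t\Big/\Ec\Big(\int_{(a,\cdot]}\frac{dK^Y_s}{Y_{s^-}}\Big)_t\quad\text{if }\inf_{[a,t]}Y>0,
\qquad Y^{[a]}_t=0\quad\text{otherwise.}
\]

\begin{Lemma}\label{removal}
The process $Y^{[a]}$ is a solution on $[a,T]$, with $Y^{[a]}_a=Y_a$ and $Y^{[a]}\le Y$.
\end{Lemma}

\begin{proof}
The last two assertions are clear. Let $\rho_n=\inf\{t\ge a:Y_t\le1/n\}\wedge T$, and let $\Gamma$ be the predictable set $\bigcup_n(a,\rho_n]$. On $\Gamma$, the inverse $\kappa$ of the stochastic exponential is predictable, nonincreasing and bounded by $1$, and $d\kappa=-\kappa\,dK^Y/Y_-$. Hence, on each $(a,\rho_n]$,
\[
d(\kappa Y)=\kappa\,dY+Y_-d\kappa=\kappa\,(dY-dK^Y).
\]
If $\inf_{[a,t]}Y>0$, then $\rho_n\ge t$ for large $n$. Otherwise $\rho_n\le t$ and $Y_{\rho_n}\le1/n$ for all $n$. In both cases $(\kappa Y)_{t\wedge\rho_n}\to Y^{[a]}_t$. By dominated convergence for stochastic integrals,
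\[
dY^{[a]}=\1_\Gamma\,\kappa\,\big(Z^YdW+U^YdM-f(t,Y_-,Z^Y,U^Y)dt\big).
\]
Since $Y^{[a]}_-=\1_\Gamma\kappa Y_-$ for a.e. $t$, the homogeneity of $f$ gives the result.
\end{proof}

\subsection{Joining a solution from below}

The next lemma is a version, for a market with a default, of the losing strategies of \cite{Dud,HP}.

\begin{Lemma}\label{lose}
Let $0\le a<b\le T$, and let $v\ge0$ be finite and $\Gc_a$-measurable. There is a strategy $\pi$, which vanishes outside $(a,b]$ and on $\{v=0\}$, such that $\pi\beta\ge0$, $X^\pi\ge-v$ and $X^\pi_b=-v$.
\end{Lemma}

\begin{proof}
Put $\phi=(\1_{\{\beta\ge0\}}-\1_{\{\beta<0\}})/(\sigma+|\beta|)$. Then $0<|\phi\sigma|\le1$ and $0\le\phi\beta\le1$. Let $a=s_0<s_1<\cdots$ increase to $b$, and choose constants $c_j>0$ such that
\[
\P\Big(c_j^2\int_{s_j}^{s_{j+1}}\phi_t^2\sigma_t^2dt<1\Big)\le2^{-j}.
\]
Invest $c_j\phi$ on $(s_j,s_{j+1}]$. On $[a,b)$, the resulting wealth is the sum of a continuous $\Q^0$-local martingale, a continuous nonincreasing process, and at most one jump, which is nonnegative. By the Borel--Cantelli lemma, the bracket of the local martingale tends to infinity as $t\uparrow b$. So the lower limit of the wealth is $-\infty$ a.s. As it has no negative jump, the wealth first enters $(-\infty,-v]$ at the point $-v$, and it does so before $b$. Stop the strategy at that time.
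\end{proof}

\begin{Lemma}\label{bridge}
Let $Y$ be a solution on $[a,b]$, and let $g$ be $\Gc_a$-measurable with values in $[0,1]$. There is a c\`adl\`ag adapted process $G$ with values in $[0,1]$ such that $GY$ is a solution on $[a,b]$ and
\[
G_a=g,\qquad G_b=1,\qquad G\equiv1\text{ on }\{g=1\},\qquad \E_{\Q^0}[G_t|\Gc_a]\ge g\quad(a\le t\le b).
\]
\end{Lemma}

\begin{proof}
By pasting, we may treat the cases $g>0$ and $g=0$ separately.

\medskip\noindent\textbf{Step 1:} \emph{$g>0$.}
Take $\pi$ from Lemma \ref{lose} with $v=-\gamma^{-1}\log g$, and put $G=ge^{-\gamma X^\pi}$. Then $G\le1$, and the first three properties hold. The $\Q^0$-local martingale $X^\pi$ is bounded from below by the $\Gc_a$-measurable variable $-v$. So $\E_{\Q^0}[X^\pi_t|\Gc_a]\le0$, and Jensen's inequality gives the fourth property.

Since $\pi\beta\ge0$, we have $\pi\in\Ac_{loc}$. By (\ref{product}), the process $Y'=GY$ has drift $G_-(f^\pi-f)(t,Y_-,Z^Y,U^Y)dt$, and its integrands satisfy
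\[
Z'=G_-(Z^Y-\gamma\pi\sigma Y_-),\qquad Y'_-+U'=G_-e^{-\gamma\pi\beta}(Y_-+U^Y).
\]
Substitution in the definition of $f^p$ gives, for every $p\in\R$,
\[
f^p(t,Y'_-,Z',U')=G_-\,(f^{p+\pi}-f^{\pi})(t,Y_-,Z^Y,U^Y).
\]
Taking the infimum over $p$, we see that the drift of $Y'$ is $-f(t,Y'_-,Z',U')dt$. As $Y'$ is bounded, it is a solution.

\medskip\noindent\textbf{Step 2:} \emph{$g=0$.}
Let $a_j=a+2^{-j}(b-a)$ for $j\ge0$. Let $G^j$ be given by Step 1 on $[a_{j+1},a_j]$, with initial value $e^{-1}$. Put $G=e^{-j}G^j$ on this interval, and $G_a=0$. Then $GY$ is a solution on each $[a_j,b]$, and it tends to $0$ uniformly as $t\downarrow a$. It is therefore a c\`adl\`ag submartingale on $[a,b]$. The measure $dK^{GY}$ vanishes on $\bigcup_j(a_j,b]=(a,b]$.
\end{proof}

\subsection{The construction along a grid}\label{grid}

Let $Y$ be a subsolution of (\ref{bsde}). Let $t_0<t_1<\cdots$ be a finite or infinite sequence in $[0,T)$, and let $\eta$ be $\Gc_{t_0}$-measurable with $0\le\eta\le Y_{t_0}$. We define $\hat Y$ by $\hat Y_{t_0}=\eta$ and, inductively,
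\begin{equation}\label{recursion}
\hat Y=G^i\,Y^{[t_i]}\quad\text{on }[t_i,t_{i+1}].
\end{equation}
Here $G^i$ is given by Lemma \ref{bridge} for the solution $Y^{[t_i]}$ and for $g_i=\hat Y_{t_i}/Y_{t_i}$, with the convention $0/0=1$. By Lemmas \ref{removal} and \ref{bridge}, $\hat Y$ is a solution on each $[t_0,t_i]$, and
\begin{equation}\label{nodes}
\hat Y\le Y,\qquad \hat Y_{t_{i+1}}=Y^{[t_i]}_{t_{i+1}} .
\end{equation}

Suppose now that $Y=J$. By Theorem \ref{formula}, $J^{[a]}_t=J_t$ whenever $\inf_{[a,t]}J>0$. In particular $g_i=1$ when $\inf_{[t_{i-1},t_i]}J>0$. Hence, for $i\ge1$ and $t\in[t_i,t_{i+1}]$,
\begin{equation}\label{catch}
\inf_{[t_{i-1},t]}J>0\quad\Longrightarrow\quad\hat Y_t=J_t .
\end{equation}

\begin{Proposition}\label{extension}
Suppose that $J_{T^-}>0$ a.s. Let $a<T$, and let $\eta$ be $\Gc_a$-measurable with $0\le\eta\le J_a$. Let $\hat Y$ be built from $J$ and $\eta$ along a grid with $t_0=a$ and $t_i\uparrow T$, and put $\hat Y_T=\zeta$. Then $\hat Y$ is a solution on $[a,T]$.
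\end{Proposition}

\begin{proof}
By Theorem \ref{formula}, $\Delta K_T=0$, so $J_{T^-}=\zeta$ by (\ref{fixedjump}). By (\ref{catch}), almost every path of $\hat Y$ coincides with that of $J$ near $T$. So $\hat Y$ is a bounded submartingale on $[a,T]$ which is continuous at $T$. The measure $dK^{\hat Y}$ vanishes on each $(a,t_i]$ and has no atom at $T$.
\end{proof}

\section{Characterization of the value function by the solutions of the BSDE}

\subsection{Existence of a solution}

For $t<T$, let $\Mc_t$ be the set of probability measures $\Q\ll\P$ on $\Gc_T$ such that
\[
\E_\Q\Big[\log\frac{d\Q}{d\P}\Big]<\infty,\qquad\E_\Q[\xi]<\infty,\qquad\E_\Q[X^\pi_T]\le0\ \text{ for all }\pi\in\Ac_t .
\]
These measures play the role of finite entropy martingale measures for the period $[t,T]$. They need not be equivalent to $\P$. The two lemmas below adapt standard arguments of entropy duality (compare \cite{Acc,six,KS}).

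\begin{Lemma}\label{jensen}
If $\Q\in\Mc_t$, then $\inf_{[t,T]}J>0$ a.s. on $\{d\Q/d\P>0\}$.
\end{Lemma}

\begin{proof}
Let $D^\Q$ be the density process of $\Q$. Let $s\ge t$ and $\pi\in\Ac_s$. Since $\1_F\pi\in\Ac_t$ for $F\in\Gc_s$, we have $\E_\Q[X^\pi_T|\Gc_s]\le0$. By the Bayes formula and Jensen's inequality, $\Q$-a.s.,
\begin{equation}\label{lower}
\E[e^{-\gamma X^\pi_T}\zeta\,|\,\Gc_s]\ge D^\Q_s\exp\big(-\E_\Q[\gamma\xi+\log D^\Q_T\,|\,\Gc_s]\big).
\end{equation}
So $J_s$ dominates the right side. Under $\Q$, the right side has a c\`adl\`ag version whose paths are bounded away from $0$.
\end{proof}

\begin{Lemma}\label{dual}
If $\E[J_t]>0$, there is $\Q\in\Mc_t$ such that $\E[\zeta\1_{\{d\Q/d\P=0\}}]\le\E[\zeta]-\E[J_t]$.
\end{Lemma}

\begin{proof}
Put $j=\E[J_t]$. Choose $\pi^n\in\Ac_t$ such that $\Phi_n=e^{-\gamma X_T^{\pi^n}}\zeta$ satisfies $\E[\Phi_n]\to j$. The strategy $(\pi^n+\pi^m)/2$ shows that $\E\sqrt{\Phi_n\Phi_m}\ge j$. So $(\sqrt{\Phi_n})$ is a Cauchy sequence in $L^2$, and $\Phi_n$ converges in $L^1$ to some $\Phi$ with $\E[\Phi]=j$. Put $d\Q=j^{-1}\Phi\,d\P$. The strategies $\pi^n/2$ show that $\E\sqrt{\Phi\zeta}\ge j$, whence
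\[
\E[\zeta\1_{\{\Phi=0\}}]\le\E\big[(\sqrt\zeta-\sqrt\Phi)^2\big]\le\E[\zeta]-j .
\]

Let $0<h<1$ and $\pi\in\Ac_t$. Using the strategies $\pi^n+h\pi/\gamma$ and $(1-h)\pi^n$, and letting $n\to\infty$, we get $\E_\Q[e^{-hR}]\ge1$ both for $R=X^\pi_T$ and for $R=\log\Phi+\gamma\xi$. In both cases $e^{-R}$ is $\Q$-integrable, and $(1-e^{-hR})/h$ increases from $1-e^{-R}$ to $R$ as $h$ decreases from $1$ to $0$. By monotone convergence, $\E_\Q[R]\le0$. Since $\xi\ge0$ and $(\log\Phi)^-$ is $\Q$-integrable, this proves that $\Q\in\Mc_t$.
\end{proof}

\begin{Theorem}[Existence of a solution]\label{existence}
Under Assumption \ref{standing}, the following are equivalent.
\begin{enumerate}[(i)]
\item BSDE (\ref{bsde}) has a solution.
\item For every $\varepsilon>0$, there are $t<T$ and $\Q\in\Mc_t$ with $\P(d\Q/d\P=0)\le\varepsilon$.
\item $J_{T^-}>0$ a.s.
\end{enumerate}
\end{Theorem}

\begin{proof}
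Let $Y$ be a solution. Then $Y_{T^-}=\zeta$ by (\ref{fixedjump}), and $\E[Y_t]\le\E[J_t]\le\E[\zeta]$. So $\E[J_t]\to\E[\zeta]$ as $t\uparrow T$. Since $\zeta>0$, Lemma \ref{dual} gives (ii). Lemma \ref{jensen} shows that (ii) implies (iii). Proposition \ref{extension} with $a=0$ shows that (iii) implies (i).
\end{proof}

\subsection{Subsolutions as limits of solutions}

We can now replace subsolutions by solutions in the characterization of $J$. The only additional hypothesis is that a solution exists, which is clearly necessary.

\begin{Theorem}[Characterization of the value function]\label{main}
Suppose that Assumption \ref{standing} and the equivalent conditions of Theorem \ref{existence} hold.
\begin{enumerate}[(i)]
\item The set of initial values of the solutions of (\ref{bsde}) is $[0,J_0]$. In particular,
\[
J_0=\max\{Y_0:\ Y\text{ is a solution of (\ref{bsde})}\}.
\]
\item Every solution is dominated by $J$, and there are solutions $Y^n$ with the following property. Almost surely, for every $t\in(0,T]$ with $J_{t^-}>0$, we have $Y^n_t=J_t$ for all large $n$.
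\item A process $Y\in\Sc^{+,\infty}$ with $Y_T=\zeta$ is a subsolution of (\ref{bsde}) if and only if it is a limit of solutions of (\ref{bsde}) in $L^1(dt\otimes d\P)$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Solutions are subsolutions, so they are dominated by $J$. Assertion (i) then follows from Proposition \ref{extension} with $a=0$.

For (ii), apply that proposition with $a=0$, $\eta=J_0$ and a grid of mesh at most $1/n$, and call the result $Y^n$. If $t=T$ or $J_t=0$, then $Y^n_t=J_t$ for all $n$. If $J_{t^-}>0$ and $J_t>0$, the path of $J$ is bounded away from $0$ on some interval $[t-\varepsilon,t]$, and (\ref{catch}) applies for large $n$.

It remains to prove (iii).

\medskip\noindent\textbf{Step 1:} \emph{Limits of solutions are subsolutions.}
Let solutions $Y^n$ converge to $Y$. Along a subsequence, $Y^n_t\to Y_t$ in $L^1$ for all $t$ in a dense set which contains $T$. For $\pi\in\Ac$, the process $e^{-\gamma X^\pi}$ is bounded. So the submartingale inequality for $e^{-\gamma X^\pi}Y^n$ passes to the limit at these times. It extends to all times by right continuity. By Lemma \ref{ito}, $Y$ is a subsolution.

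\medskip\noindent\textbf{Step 2:} \emph{Approximation of a subsolution $Y$.}
For $n\ge2$, let $Y^n$ be built from $Y$ as in Section \ref{grid}, with $\eta=Y_0$ and $t_i=iT/n$ for $i\le n-1$. At time $t_{n-1}$ we have $Y^n\le Y\le J$. So Proposition \ref{extension} extends $Y^n$ to a solution of (\ref{bsde}).

Fix $t\in(0,T)$ with $\Delta K^Y_t=0$ a.s. This excludes only countably many $t$, and $Y$ is then a.s. continuous at $t$. If $r_n\le s_n$ both tend to $t$, then
\begin{equation}\label{small}
Y_{s_n}-Y^{[r_n]}_{s_n}\to0\quad\text{a.s.}
\end{equation}
Indeed, on $\{Y_t=0\}$ both terms tend to $0$. On $\{Y_t>0\}$, the stochastic exponential in the definition of $Y^{[r_n]}_{s_n}$ lies between $1$ and $\exp(\int_{(r_n,s_n]}dK^Y/Y_-)$, which tends to $1$.

For large $n$, we have $t\in[t_i,t_{i+1}]$ for some $i$ with $1\le i\le n-2$. By (\ref{recursion}),
\[
0\le Y_t-Y^n_t\le\big(Y_t-Y^{[t_i]}_t\big)+|Y_t-Y_{t_i}|+Y_{t_i}(1-G^i_t).
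\]
By Lemma \ref{bridge} and (\ref{nodes}),
\[
\E_{\Q^0}\big[Y_{t_i}(1-G^i_t)\big]\le\E_{\Q^0}\big[Y_{t_i}(1-g_i)\big]=\E_{\Q^0}\big[Y_{t_i}-Y^{[t_{i-1}]}_{t_i}\big].
\]
With (\ref{small}), this gives $\E_{\Q^0}[Y_t-Y^n_t]\to0$. So $Y^n_t\to Y_t$ in probability for a.e. $t$. All these processes take values in $[0,1]$, hence they converge in $L^1(dt\otimes d\P)$.
\end{proof}

\begin{Theorem}[Existence of a maximal solution]\label{maximal}
Under Assumption \ref{standing}, BSDE (\ref{bsde}) has a maximal solution if and only if the three terms of (\ref{K}) vanish. The maximal solution is then $J$.
\end{Theorem}

\begin{proof}
If $K=0$, then $J$ is a solution and dominates all the others. Conversely, let $\bar Y$ be a maximal solution. By Theorem \ref{main}(ii), $J\1_{\{J_->0\}}\le\bar Y\le J$ on $(0,T]$. So $\bar Y=J$ at all continuity times of $J$ in $(0,T)$, and also at $T$. By right continuity $\bar Y=J$, and therefore $K=0$.
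\end{proof}

\begin{Remark}
Lemma \ref{lose} uses that there is a single default time, so that the sign of the jump can be chosen. Lemma \ref{bridge} uses that the infimum in $f$ is taken over all of $\R$. We make no claim for several default times or for constrained strategies.
\end{Remark}

\section{Case of coefficients which satisfy an integrability condition}

\begin{Proposition}\label{entropy}
If $\Mc_0$ contains a measure equivalent to $\P$, then $J$ is the maximal solution of (\ref{bsde}). This is the case if $\E_{\Q^0}[\xi+\int_0^T\alpha_t^2dt]<\infty$, and in particular if $\alpha$ is bounded and $\xi\in L^2(\P)$.
\end{Proposition}

\begin{proof}
By Lemma \ref{jensen}, $\inf_{[0,T]}J>0$ a.s., so $K=0$ by Theorem \ref{formula}. Under the second condition, $\E_{\Q^0}[\log D_T]=\frac12\E_{\Q^0}\int_0^T\alpha_t^2dt$ is finite, and admissible wealth processes are $\Q^0$-supermartingales. So $\Q^0\in\Mc_0$. If $\alpha$ is bounded, then $D_T\in L^2(\P)$, which gives the last case.
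\end{proof}

In all the examples below, $\tau$ is a standard exponential time independent of $W$, so that $\lambda_t=\1_{\{t\le\tau\}}$. Dividing $(\mu,\sigma,\beta)$ by $1+|\mu|$ changes neither $\alpha$, nor $f$, nor the set of wealth processes. All the examples can therefore be given bounded coefficients $\mu,\sigma,\beta,\lambda$.

\begin{Theorem}[The constant $1/2$ is critical]\label{novikov}\hfill
\begin{enumerate}[(i)]
\item If $\xi$ is bounded and $\E\exp(c\int_0^T\alpha_t^2dt)<\infty$ for some $c>1/2$, then $J$ is the maximal solution of (\ref{bsde}).
\item There is a market with $\E\exp(\frac12\int_0^T\alpha_t^2dt)<\infty$ in which (\ref{bsde}) has no solution, for any claim $\xi\ge0$.
\end{enumerate}
\end{Theorem}

\begin{proof}
(i) Let $\rho_n=\inf\{t:\int_0^t\alpha_s^2ds\ge n\}\wedge T$ and $h_n=\E_{\Q^0}[\log D_{\rho_n}]=\frac12\E_{\Q^0}\int_0^{\rho_n}\alpha_t^2dt$. Jensen's inequality under $\Q^0$ gives
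\[
\log\E\exp\Big(c\int_0^{\rho_n}\alpha_t^2dt\Big)\ge\E_{\Q^0}\Big[c\int_0^{\rho_n}\alpha_t^2dt-\log D_{\rho_n}\Big]=(2c-1)h_n .
\]
So $(h_n)$ is bounded, and Proposition \ref{entropy} applies.

\medskip
(ii) We use the hitting times from the classical proof of Novikov's criterion. Take $\beta=0$, $\sigma=1$ and $\mu=\alpha$. Fix $b\in(0,T]$ and times $0=s_0<s_1<\cdots$ which increase to $b$. On $(s_j,s_{j+1}]$, let $\alpha_t=(s_{j+1}-t)^{-1}$ until the process
\[
R^j_t=\int_{s_j}^t\alpha_s(dW_s+\alpha_sds)
\]
reaches $x_j=2^{-j}$, and let $\alpha_t=0$ afterwards. Put $\alpha=0$ on $[b,T]$.

In the clock $\int_{s_j}^t\alpha_s^2ds$, the process $R^j$ is a Brownian motion with drift $1$. So $u_j=\int_{s_j}^{s_{j+1}}\alpha_s^2ds$ is the time at which such a process hits $x_j$, and $\E[e^{u_j/2}]=e^{x_j}$. The $u_j$ are independent, hence
\[
\E\exp\Big(\frac12\int_0^T\alpha_t^2dt\Big)=e^2 .
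\]
By Novikov's criterion, Assumption \ref{standing} holds.

Fix $j$ and $m>0$, and write $R=R^j$, $x=x_j$. Let $\rho$ be the exit time of $R$ from $(-m,x)$. Take $\gamma\pi=(1+R+\frac{m-x}2)\,\alpha\1_{(s_j,\rho]}$. It\^o's formula gives
\[
e^{-\gamma X^\pi_t}=\frac{D_t}{D_{s_j}}\exp\Big(-\frac12R_t(R_t+m-x)\Big),\qquad s_j\le t\le\rho .
\]
This process is of class (D), and $R_\rho(R_\rho+m-x)=mx$ at both exit points. By Remark \ref{classD}, $\E[J_{s_j}]\le e^{-mx/2}$. Letting $m\to\infty$ gives $J_{s_j}=0$. Since $J$ is a nonnegative submartingale,
\begin{equation}\label{zero}
J=0\quad\text{on }[0,b).
\end{equation}
For $b=T$, Theorem \ref{existence} shows that there is no solution.
\end{proof}

\begin{Remark}
By (ii) and the normalization above, boundedness of $\mu,\sigma,\beta,\lambda$ and $\xi$ is not by itself enough for $J$ to be a solution. Theorem 6.2 of \cite{LQ} should be read with a bounded market price of risk, as in the work of Morlais on which it relies.
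\end{Remark}

\section{Markets without a maximal solution}

\begin{Proposition}\label{examples}
Let $\gamma=1$, $\xi=0$ and $T=3$. For each of the three terms of (\ref{K}), there is a market satisfying Assumption \ref{standing} in which (\ref{bsde}) has solutions and this term is the only nonzero one. In these markets Theorem \ref{main} applies, but there is no maximal solution.
\end{Proposition}

The proof occupies the rest of this section.

\subsection{A jump}

Take the market of Theorem \ref{novikov}(ii) with $b=1$. After time $1$, admissible wealth processes are $\P$-supermartingales, so $J=1$ on $[1,3]$ by Jensen's inequality. With (\ref{zero}), we get $J=K=\1_{[1,3]}$. Solutions exist by Theorem \ref{existence}.

\subsection{Prescribing the value at time $1$}

The other two examples share the same construction on $(1,3]$, and both have $\alpha=0$ on $[0,1]$. Given $E\in\Gc_1$, put
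\[
h=\exp\big((W_2-W_1)^2/2\big),\qquad H=h\1_{E^c}.
\]
On $(1,3]$, take $\beta=0$, $\sigma=1$ and $\mu=\sqrt{2H}\,\1_{(2,3]}$. Conditioning on $\Gc_2$ shows that $\E[D_T]=1$.

The argument of (\ref{lower}), applied to $\Q^0$, gives $J_t\ge\exp(-\E[H|\Gc_t])$. For $1<t\le2$,
\[
\E[h|\Gc_t]=(t-1)^{-1/2}\exp\Big(\frac{(W_t-W_1)^2}{2(t-1)}\Big).
\]
So $J_->0$ on $(1,3]$. Hence solutions exist, and $dK$ does not charge $(1,3]$.

We claim that
\begin{equation}\label{J1}
J_1=\1_E .
\end{equation}
On $E$, this follows from the lower bound. The strategies $\mu\1_{\{H\le n\}}\1_{(2,3]}$ and Remark \ref{classD} give $J_2\le e^{-H}$. On $E^c$, replicate $\E[h\wedge n]-h\wedge n$ over $(1,2]$, which can be done with bounded wealth. This gives $J_1\le e^{-\E[h\wedge n]}$ on $E^c$. Since $\E[h]=\infty$, (\ref{J1}) follows.

In particular, $J_\rho\le\P(E|\Gc_\rho)$ for stopping times $\rho\le1$. Also, a subsolution $Y$ on $[0,1]$ with $Y_1\le\1_E$ satisfies $Y\le J$. Indeed, for $t\le1$ and $\pi\in\Ac_t$,
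\[
Y_t\le\E[e^{-X^\pi_1}J_1|\Gc_t]\le\E[e^{-X^\pi_T}\zeta|\Gc_t].
\]

\subsection{A local time}

On $[0,1]$, take $\sigma=1/2$, $\beta=-1/2$ and $\mu=\lambda/2$. Let $B=1+W$, let $\ell$ be its local time at $0$, and let $E=\{B_{\tau\wedge1}>0\}$.

\medskip\noindent\textbf{Step 1:} \emph{A lower bound.}
For $t\le1$, put
\[
Y_t=(1-e^{-B_t})^+\1_{\{t<\tau\}}+\1_{\{B_\tau>0\}}\1_{\{t\ge\tau\}} .
\]
By the It\^o--Tanaka formula, $dA^Y_t=\frac12\1_{\{t\le\tau\}}(e^{-B_t}\1_{\{B_t>0\}}dt+d\ell_t)$. On $\{t\le\tau,B_t>0\}$ we have $Y_-+Z^Y=Y_-+U^Y=1$, so that
\[
f^{2q}(t,Y_-,Z^Y,U^Y)=\tfrac12q^2Y_-+e^q-1-q\ge0\qquad(q\in\R).
\]
Hence $f=0$ along $Y$ on this set. The same holds on $\{t\le\tau,B_t<0\}$, where $Y_-=Z^Y=U^Y=0$, and on $\{t>\tau\}$, where $\mu=\lambda=Z^Y=0$. So $Y$ is a subsolution on $[0,1]$. Since $Y_1\le\1_E$, we get $Y\le J$.

\medskip\noindent\textbf{Step 2:} \emph{$J$ and $Y$ have the same zeros.}
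Fix $t<1$ and work on $\{t<\tau,B_t<0\}$. Invest $2n$ from $t$ until $\rho=\inf\{s\ge t:B_s=0\}\wedge\tau\wedge1$. If $\rho=\tau\wedge1$, then $J_\rho\le\P(E|\Gc_\rho)=0$. Otherwise the gain is at least $n|B_t|$. By Remark \ref{classD}, $J_t\le e^{-n|B_t|}$ for all $n$, so $J_t=0$.

Now let $\nu$ be a stopping time. On $\{\nu<\tau\wedge1,B_\nu\le0\}$, the process $B$ is a.s. negative at rational times arbitrarily soon after $\nu$, so $J_\nu=0$. By the optional section theorem, $J$ vanishes on $\{B\le0\}\cap[0,\tau\wedge1)$. On $[\tau\wedge1,1]$ we have $J\le\1_E$, while $Y>0$ on $E$. Therefore $\{J=0\}=\{Y=0\}$ on $[0,1]$.

\medskip\noindent\textbf{Step 3:} \emph{Computation of the terms of (\ref{K}).}
If $s\le1$, $s\ne\tau$ and $J_{s^-}=0$, then $Y_s=Y_{s^-}=0$, so $J_s=0$. Thus the first term vanishes. The third term vanishes because $\beta\ne0$ on $[0,1]$.

Apply (\ref{tanaka}) to $J-Y\ge0$. Since $\{J_-=0\}\subset\{J_--Y_-=0\}$, we obtain $\1_{\{J_-=0\}}d(J-Y)\ge0$. Before $\tau\wedge1$, the set $\{J_-=0\}$ is contained in $\{B\le0\}$, and by Step 2 it contains all but countably many zeros of $B$. Hence, on $[0,\tau\wedge1)$,
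\[
\tfrac12\,dL(J)=\1_{\{J_-=0\}}dJ\ge\1_{\{J_-=0\}}dY=\tfrac12\,d\ell .
\]
So $K=\frac12L(J)$ is continuous and nonzero. Note that $J_0\ge1-e^{-1}$ in this example, so the problem at time $0$ is not degenerate.

\subsection{A default which does not move the stock}

On $[0,1]$, take $\sigma=1$ and $\mu=\beta=0$. Let $C\subset\R$ be a closed nowhere dense set of positive Lebesgue measure, and let $E=\{\tau\le1,W_\tau\in C\}$. On $[\tau,1]$, the bounds $\exp(-\E[H|\Gc_t])\le J_t\le\P(E|\Gc_t)$ give $J=\1_E$.

Fix $t<1$. Let $F=\{W_s\notin C\text{ for all }s\in[t,1]\}$ and $q=\P(F|\Gc_t)$. Then $q>0$ on $\{W_t\notin C\}$. On $\{t<\tau,\ q\ge1/m\}$, replicate $n(1-\1_F/q)$ over $(t,1]$, with bounded wealth. On $F\cap\{t<\tau\}$ we have $J_1=0$, and outside $F$ the gain is $n$. So $J_t\le e^{-n}$. As $m$ and $n$ are arbitrary, $J_t=0$ on $\{t<\tau,W_t\notin C\}$.

Since $C$ is closed and nowhere dense, the rational times at which $W\notin C$ are a.s. dense. By right continuity, $J=0$ on $[0,\tau\wedge1)$. Thus $J_t=\int_0^t\1_C(W_s)dN_s$ on $[0,1]$. The first two terms of (\ref{K}) vanish, and
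\[
K_t=\int_0^{t\wedge\tau\wedge1}\1_C(W_s)\,ds
\]
is not identically zero. This completes the proof of Proposition \ref{examples}.

\section{Indifference pricing}

Write $J^\xi$ for the value function associated with the claim $\xi$, and suppose that $J_0^\xi>0$. The buying indifference price $p(\xi)$ is defined by $e^{\gamma p(\xi)}J_0^\xi=J_0^0$. For general coefficients, \cite{LQ} expresses it through maximal subsolutions. It can now be read from the solutions, whether or not there is a maximal one.

\begin{Proposition}
Suppose that Assumption \ref{standing} holds, that $J_0^\xi>0$, and that (\ref{bsde}) has a solution for the claim $\xi$. Let $\mathcal Y(\xi)$ be the set of its solutions. Then
\[
p(\xi)=\frac1\gamma\log\frac{\max\{Y_0:Y\in\mathcal Y(0)\}}{\max\{Y_0:Y\in\mathcal Y(\xi)\}} .
\]
\end{Proposition}

\begin{proof}
Since $J^0\ge J^\xi$, condition (iii) of Theorem \ref{existence} also holds for the zero claim. Apply Theorem \ref{main}(i) to both claims.
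\end{proof}

\appendix
\begin{center}{\Large\textbf{Appendix}}\end{center}

\section{Proof of Lemma \ref{ito}}

It\^o's formula gives
\[
de^{-\gamma X^\pi}=e^{-\gamma X^\pi_-}\Big\{\Big(\frac{\gamma^2}2\pi^2\sigma^2-\gamma\pi\mu\Big)dt-\gamma\pi\sigma dW+(e^{-\gamma\pi\beta}-1)dN\Big\}.
\]
The predictable process $A^Y$ does not jump at $\tau$, so $Y_\tau=Y_{\tau^-}+U^Y_\tau$ on $\{\tau\le T\}$. For $\pi\in\Ac_{loc}$, the process $\int e^{-\gamma\pi\beta}(Y_-+U^Y)dN$ is therefore locally bounded and can be compensated. Integration by parts then yields (\ref{product}).

If $Y$ is a subsolution and $\pi\in\Ac$, then $dA^Y+f^\pi dt\ge dK^Y\ge0$. So $e^{-\gamma X^\pi}Y$ is a bounded local submartingale, hence a submartingale.

Conversely, suppose that $e^{-\gamma X^\pi}Y$ is a submartingale for all $\pi\in\Ac$. By localization, $dA^Y+f^\pi dt\ge0$ for all $\pi\in\Ac_{loc}$. Enumerate the rationals as $p_1=0,p_2,\dots$ On $\{|\beta|\le n\}$, let $\pi^n$ be the first minimizer of $p\mapsto f^p(t,Y_-,Z^Y,U^Y)$ among $p_1,\dots,p_n$. Let $\pi^n=0$ elsewhere. Then $\pi^n\in\Ac_{loc}$ and $0\ge f^{\pi^n}\downarrow f$. By monotone convergence, $dA^Y+f\,dt\ge0$. The same sequence, localized, shows that $f$ agrees $dt\otimes d\P$-a.e. with the essential infimum over $\Ac$ used in \cite{LQ}. \qed

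\begin{thebibliography}{99}
\bibitem{Acc} B. Acciaio (2005), Absolutely continuous optimal martingale measures, \emph{Statistics \& Decisions} 23.
\bibitem{ABE} S. Ankirchner, C. Blanchet-Scalliet and A. Eyraud-Loisel, Credit risk premia and quadratic BSDEs with a single jump, arXiv:0907.1221.
\bibitem{six} F. Delbaen, P. Grandits, T. Rheinl\"ander, D. Samperi, M. Schweizer and C. Stricker (2002), Exponential hedging and entropic penalties, \emph{Math. Finance} 12.
\bibitem{DHB} F. Delbaen, Y. Hu and X. Bao (2011), Backward SDEs with superquadratic growth, \emph{Probab. Theory Related Fields} 150.
\bibitem{DHK} S. Drapeau, G. Heyne and M. Kupper (2013), Minimal supersolutions of convex BSDEs, \emph{Ann. Probab.} 41.
\bibitem{Dud} R. M. Dudley (1977), Wiener functionals as It\^o integrals, \emph{Ann. Probab.} 5.
\bibitem{EMN} N. El Karoui, A. Matoussi and A. Ngoupeyou, Quadratic exponential semimartingales and application to BSDEs with jumps, arXiv:1603.06191.
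\bibitem{FMW} C. Frei, M. Mocha and N. Westray, BSDEs in utility maximization with BMO market price of risk, arXiv:1107.0183.
\bibitem{FS} C. Frei and M. Schweizer (2009), Exponential utility indifference valuation in a general semimartingale model, in \emph{Optimality and Risk: Modern Trends in Mathematical Finance}, Springer, 49--86.
\bibitem{HP} J. M. Harrison and S. R. Pliska (1981), Martingales and stochastic integrals in the theory of continuous trading, \emph{Stochastic Process. Appl.} 11.
\bibitem{HIM} Y. Hu, P. Imkeller and M. M\"uller (2005), Utility maximization in incomplete markets, \emph{Ann. Appl. Probab.} 15, 1691--1712.
\bibitem{HLT} Y. Hu, G. Liang and S. Tang, Utility maximization in constrained and unbounded financial markets, arXiv:1707.00199.
\bibitem{KS} Y. Kabanov and C. Stricker (2002), On the optimal portfolio for the exponential utility maximization: remarks to the six-author paper, \emph{Math. Finance} 12.
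\bibitem{KL} I. Kharroubi and T. Lim, Progressive enlargement of filtrations and backward SDEs with jumps, arXiv:1101.2815.
\bibitem{LQ} T. Lim and M.-C. Quenez, Exponential utility maximization and indifference price in an incomplete market with defaults, arXiv:0811.4715. A revised version appeared in \emph{Electron. J. Probab.} 16 (2011), 1434--1464. Statement numbers refer to the arXiv text.
\bibitem{MS} M. Mania and M. Schweizer (2005), Dynamic exponential utility indifference valuation, \emph{Ann. Appl. Probab.} 15, 2113--2143.
\bibitem{Mor1} M.-A. Morlais (2009), Utility maximization in a jump market model, \emph{Stochastics} 81.
\bibitem{Mor2} M.-A. Morlais, An extended existence result for quadratic BSDEs with jumps with application to the utility maximization problem, arXiv:0809.0423.
\bibitem{Nutz} M. Nutz (2012), The Bellman equation for power utility maximization with semimartingales, \emph{Ann. Appl. Probab.} 22, 363--406.
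\bibitem{Pro} P. Protter (2005), \emph{Stochastic Integration and Differential Equations}, 2nd edition, Springer.
\end{thebibliography}

\end{document}
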